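\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bbH}{\mathbb H}
\newcommand{\bbI}{\mathbb I}
\newcommand{\bbK}{\mathbb K}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbX}{\mathbb X}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\calb}{\mathcal B}
\newcommand{\calr}{\mathcal R}
\newcommand{\sfA}{\mathsf A}
\newcommand{\sfd}{\mathsf d}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Concavity and integration by parts\\
for the estimation of marked intensity ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{MY20}: in the
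marked ratio model, the quasi-maximum likelihood and quasi-Bayesian estimators
are asymptotically normal and all their moments converge. The hypotheses are
unchanged. One deterministic inequality, obtained from concavity and
integration by parts, bounds the distance from either estimator to a linear
function of the score. What remains is to estimate three additive functionals
that do not depend on the parameter, and this is done directly. The proof uses
no large deviation inequality, no uniform law of large numbers, no convergence
of random fields and no lower bound on the normalizing constant of the
posterior.
\end{abstract}

\section{Introduction}

Orders reach a limit order book at a rate that varies widely during the day.
Ratio models \citep{MY19} put this variation into an unspecified baseline
intensity and estimate only the relative intensities of the order types.
\citet{MY20} add marks, such as the aggressiveness of an order. They prove that
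the quasi-maximum likelihood estimator (QMLE) and the quasi-Bayesian estimator
(QBE) of the marked model are asymptotically normal, with convergence of all
moments.

The moments are the hard part, above all for the QBE. The original proof
follows the program of \citet{IH81}. A uniform law of large numbers, obtained
from Sobolev's inequality, feeds the polynomial type large deviation inequality
of \citet{Y11}. This is then combined with weak convergence of the likelihood
ratio field and with a negative moment bound for its integral. The simplest
earlier route to the full statement that we know of is the streamlined theory
of \citet{Y25}. It needs weak convergence on balls only, but it keeps each of
these four ingredients.

Shorter arguments are known for parts of the statement. Concavity gives quick
proofs of asymptotic normality \citep{AG82,HP93}. For independent observations
it also handles the posterior mean \citep[Theorem 4.2]{HP93} and the posterior
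distribution \citep{B26}. These are limits in distribution or in probability,
and they do not give moments. \citet{GPP20} bound the $L^p$ loss of the
posterior mean in log-concave models. \citet{NN12} obtain convergence of
moments without large deviations for approximate roots of the score. They
assume a moment bound on the Hessian that is uniform in the parameter, and they
do not treat Bayesian estimators.

In this work, the QMLE and the QBE are treated by a single argument. Each is a
weighted mean under a probability measure: the point mass at the maximizer, or
the posterior for the flat prior. Both measures satisfy the same two first
order conditions, see \eqref{eq:first}. One condition localizes the measure and
the other identifies its mean. The result, Lemma~\ref{lem:det}, is an error
bound valid for every sample path and every horizon, even when the maximizer is
on the boundary. The limit law and the moments follow together on taking $L^p$
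norms.

Several of the devices are borrowed. Extending a local estimate along rays by
concavity is the idea of \citet{HP93}. Absorbing random errors by the diameter
of the parameter set appears in \citet{NN12}. Integration by parts against a
density is Stein's identity. For strongly log-concave densities it is a known
way to bound second moments and to compare mean and mode; see \citet{DM19} and
\citet{DB15}. The moment bounds of Lemma~\ref{lem:mom} are classical, and we
reprove them by the methods of \citet{R17}, \citet{DD03} and \citet{K04}. Our
contribution is Lemma~\ref{lem:det} and the reduction of the theorem to it.
Beyond elementary stochastic calculus, we quote only Davydov's covariance
inequality and the martingale central limit theorem.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:est} introduces the
estimators and states Theorem~\ref{thm:main}. Appendix~\ref{app:proof} proves
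the theorem, using the deterministic inequality established in
Appendix~\ref{app:det}.

\section{The two-step ratio model}\label{sec:model}

An event has a type $i\in\bbI=\{0,\dots,\bar i\}$ and a mark
$k\in\bbK_i=\{0,\dots,\bar k_i\}$. We write $a=(i,k)$, and sums over $a$ run
over all such pairs. On a probability space with a right-continuous filtration,
consider a predictable process $Z=(\lambda_0,\bbX,\bbY)$. Here $\lambda_0\ge0$
is the baseline intensity, $\bbY=(\bbY^i)_{i\in\bbI}$, and the covariates
$\bbX$ and $\bbY^i$ take values in $\bbR^{\bar j}$ and $\bbR^{\bar j_i}$. The
ratios for types and for marks are
\[
r^i(t,\theta)=\frac{\exp(\theta^i\cdot\bbX(t))}
{\sum_{i'\in\bbI}\exp(\theta^{i'}\cdot\bbX(t))},
\qquad
q_i^k(t,\rho^i)=\frac{\exp(\rho^{i,k}\cdot\bbY^i(t))}
{\sum_{k'\in\bbK_i}\exp(\rho^{i,k'}\cdot\bbY^i(t))},
\]
with $\theta^0=0$ and $\rho^{i,0}=0$. The parameters
$\theta=(\theta^i)_{i\ge1}$ and $\rho^i=(\rho^{i,k})_{k\ge1}$ range over the
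closures of bounded open convex sets $\Theta$ and $\calr_i$. Put
\[
\psi=(\theta,\rho^0,\dots,\rho^{\bar i}),\qquad
\Psi=\Theta\times\prod_{i\in\bbI}\calr_i\subset\bbR^{\sfd},\qquad
\pi_a(t,\psi)=r^i(t,\theta)\,q_i^k(t,\rho^i).
\]
Then $\sum_a\pi_a(t,\psi)=1$ for all $\psi\in\bbR^\sfd$.

The counting processes $N^a$ start from zero and have no common jumps. For true
values $\vartheta^{*i}$ and $\rho^{*i}$, the intensity of $N^a$ is
\[
\lambda^a(t)=\lambda_0(t)\exp(\vartheta^{*i}\cdot\bbX(t))\,q_i^k(t,\rho^{*i}),
\]
that is, $\tilde N^a_t=N^a_t-\int_0^t\lambda^a(s)\,ds$ is a local martingale.
Setting $\theta^{*i}=\vartheta^{*i}-\vartheta^{*0}$ defines the true parameter
$\psi^*$, which lies in $\Psi$. We have
\begin{equation}\label{eq:int}
\lambda^a(t)=\Lambda(t)\,\pi_a(t,\psi^*),\qquad
\Lambda(t)=\lambda_0(t)\sum_{i\in\bbI}\exp(\vartheta^{*i}\cdot\bbX(t)).
\end{equation}

\begin{remark}
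This is the setting of \citet{MY20}. They state the absence of common jumps in
their Appendix A.1, and that the true value lies in the open parameter set in
their Appendix B.
\end{remark}

\section{Quasi-likelihood estimation}\label{sec:est}

\subsection{The two estimators}

The quasi-log-likelihood on $[0,T]$ is the finite sum
\[
\bbH_T(\psi)=\sum_a\int_0^T\log\pi_a(t,\psi)\,dN^a_t\qquad(\psi\in\bbR^\sfd).
\]
A QMLE $\hat\psi^M_T$ is any measurable maximizer of $\bbH_T$ over
$\overline\Psi$. Given a continuous prior density $\varpi$ on $\Psi$ with
$0<\inf\varpi\le\sup\varpi<\infty$, the QBE is
\[
\hat\psi^B_T=\frac{\int_\Psi\psi\,e^{\bbH_T(\psi)}\varpi(\psi)\,d\psi}
{\int_\Psi e^{\bbH_T(\psi)}\varpi(\psi)\,d\psi}.
\]

\subsection{Asymptotic normality and convergence of moments}

Let $\calb_I=\sigma(Z(t);\,t\in I)$ and
\[
\alpha(h)=\sup\big\{|P[A\cap B]-P[A]P[B]|;\
t\ge0,\ A\in\calb_{[0,t]},\ B\in\calb_{[t+h,\infty)}\big\}.
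\]
The information matrices of the two steps are
\begin{align*}
\Gamma(\theta)&=E\big[\mathsf V_0(0,\theta)\otimes\bbX(0)^{\otimes2}\,
\Lambda(0)\big],\\
\Gamma^i(\rho^i)&=E\big[\mathsf V^i_0(0,\rho^i)\otimes\bbY^i(0)^{\otimes2}\,
\Lambda(0)\,r^i(0,\theta^*)\big],
\end{align*}
where $\mathsf V_0=(1_{\{i=i'\}}r^i-r^ir^{i'})_{i,i'\ge1}$ and
$\mathsf V_0^i=(1_{\{k=k'\}}q_i^k-q_i^kq_i^{k'})_{k,k'\ge1}$. The hypotheses of
\citet{MY20} read as follows.

\begin{description}
\item[{[M1]}] $Z$ is stationary. The variable $\lambda_0(0)$ has finite moments
of all orders, and so has $e^{|x|}$ for each coordinate $x$ of
$(\bbX(0),\bbY(0))$.
\item[{[M2]}] $\lim_{h\to\infty}h^L\alpha(h)=0$ for every $L>0$.
\item[{[M3]}] The matrices $\Gamma(\theta)$ and $\Gamma^i(\rho^i)$,
$i\in\bbI$, are positive definite, uniformly in $\theta\in\Theta$ and
$\rho^i\in\calr_i$.
\end{description}

For $\sfA\in\{M,B\}$ let $\hat u^\sfA_T=T^{1/2}(\hat\psi^\sfA_T-\psi^*)$, and
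let
\[
\Delta_T=T^{-1/2}\partial_\psi\bbH_T(\psi^*),\qquad
\Gamma=\mathrm{diag}\big[\Gamma(\theta^*),\Gamma^0(\rho^{*0}),\dots,
\Gamma^{\bar i}(\rho^{*\bar i})\big].
\]

\begin{theorem}\label{thm:main}
Assume $[M1]$--$[M3]$ and let $\sfA\in\{M,B\}$. As $T\to\infty$,
\begin{equation}\label{eq:lin}
\big\|\hat u^\sfA_T-\Gamma^{-1}\Delta_T\big\|_p\to0
\qquad\text{for every }p\ge1,
\end{equation}
and, with $\zeta$ a standard Gaussian vector in $\bbR^\sfd$,
\begin{equation}\label{eq:main}
E\big[f(\hat u^\sfA_T)\big]\to E\big[f(\Gamma^{-1/2}\zeta)\big]
\end{equation}
for every continuous $f:\bbR^\sfd\to\bbR$ of at most polynomial growth.
\end{theorem}

\begin{remark}
Statement \eqref{eq:main} is Theorem 3.1 of \citet{MY20}. From $[M3]$ we use
only that $\Gamma$ is positive definite, which is the condition imposed by
\citet{MY19} on the model without marks.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

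Vectors and tensors carry the Euclidean norm. We take $T\ge1$, and constants
$C$ do not depend on $T$.

\subsection{Moments of additive functionals}

Call a process $g$ \emph{regular} if $g(t)=G(Z(t))$ for a Borel function $G$
and $g(0)$ has finite moments of all orders. Regular processes are predictable
and stationary, and their sums and products are regular. By $[M1]$ and
H\"older's inequality, the covariates and the intensities $\lambda^a$ are
regular.

\begin{lemma}\label{lem:mom}
For every regular $g$, every $a$ and every $p\ge1$,
\[
\Big\|\int_0^T\big(g(t)-E[g(0)]\big)\,dt\Big\|_p\le CT^{1/2},
\qquad
\Big\|\int_0^Tg(t)\,d\tilde N^a_t\Big\|_p\le CT^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $g$ is scalar and that $p\ge4$ is an even integer.

Let $\xi(t)=g(t)-E[g(0)]$, $S_t=\int_0^t\xi(s)\,ds$ and
$m=\sup_{t\le T}\|S_t\|_p\le T\|\xi(0)\|_p$. The chain rule, applied twice,
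gives
\[
E[S_\tau^p]=p(p-1)\iint_{0<s<t<\tau}E\big[S_s^{p-2}\xi(s)\,\xi(t)\big]\,ds\,dt
\qquad(\tau\le T).
\]
The inequality of \citet{D68} states that
$|\mathrm{Cov}(W,W')|\le12\,\alpha(t-s)^{1/p_1}\|W\|_{p_2}\|W'\|_{p_3}$ if $W$
is $\calb_{[0,s]}$-measurable, $W'$ is $\calb_{[t,\infty)}$-measurable, and
$p_1,p_2,p_3>1$ satisfy $\sum_j1/p_j=1$. Take $W=S_s^{p-2}\xi(s)$,%
\footnote{$S_s$ belongs to $L^2(\calb_{[0,s]})$: by Fubini's theorem it is
orthogonal to the orthogonal complement of this space.}
$W'=\xi(t)$, $p_1=p$ and $p_3=2p$. Since $E[W']=0$ and
$1/p_2=(p-2)/p+1/(2p)$, the integrand is at most
$12\,\alpha(t-s)^{1/p}m^{p-2}\|\xi(0)\|_{2p}^2$. By $[M2]$, $\alpha^{1/p}$ is
integrable. Hence $m^p\le CTm^{p-2}$, which is the first bound.

Now let $M_t=\int_0^tg\,d\tilde N^a$. By It\^o's formula,
\[
M_t^p-\int_0^t\big\{(M_s+g(s))^p-M_s^p-pM_s^{p-1}g(s)\big\}\lambda^a(s)\,ds
\]
is a local martingale. The expression in braces is at most
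$C\big(M_s^{p-2}g(s)^2+g(s)^p\big)$. Choose localizing times
$\tau_n\uparrow\infty$ such that $|M_t|\le n$ for $t<\tau_n$, and let
$m_n=\sup_{t\le T}\|M_t1_{\{t<\tau_n\}}\|_p\le n$. By H\"older's inequality and
stationarity,
\[
m_n^p\le\sup_{t\le T}E\big[M_{t\wedge\tau_n}^p\big]\le CT\,(m_n^{p-2}+1),
\]
with $C$ independent of $n$. So $m_n\le1$ or $m_n^2\le2CT$. Letting
$n\to\infty$ gives the second bound.
\end{proof}

Since $dN^a=d\tilde N^a+\lambda^a\,dt$ and $g\lambda^a$ is regular, the two
bounds give
\begin{equation}\label{eq:lln}
\Big\|\frac1T\int_0^Tg(t)\,dN^a_t-E[g(0)\lambda^a(0)]\Big\|_p\le CT^{-1/2}.
\end{equation}

\subsection{The score and its limit distribution}

The function $\log\pi_a(t,\cdot)$ is a sum of two terms of the form
$z_k-\log\sum_le^{z_l}$, where the $z_l$ are linear in $\psi$ with covariates
as coefficients. The derivatives of $z\mapsto\log\sum_le^{z_l}$ are the
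cumulants of a single multinomial trial. Each of them is therefore bounded, and
the Hessian is a variance matrix. It follows that $\bbH_T$ is smooth and
concave on $\bbR^\sfd$, and that
\begin{equation}\label{eq:der}
\sup_{\psi\in\bbR^\sfd}\big|\partial_\psi^n\log\pi_a(t,\psi)\big|
\le b(t):=C\big(1+|\bbX(t)|+|\bbY(t)|\big)^3\qquad(n=1,2,3).
\end{equation}
Thus $b$, $\sigma_a(t)=\partial_\psi\log\pi_a(t,\psi^*)$ and
$J_a(t)=-\partial^2_\psi\log\pi_a(t,\psi^*)$ are regular.

For $a=(i,k)$, the matrix $J_a$ is block diagonal. Its $\theta$-block is
$\mathsf V_0\otimes\bbX^{\otimes2}$ and its $\rho^i$-block is
$\mathsf V_0^i\otimes(\bbY^i)^{\otimes2}$, both at $\psi^*$, and its other
blocks vanish. So \eqref{eq:int} gives
\begin{equation}\label{eq:gamma}
\Gamma=\sum_aE[J_a(0)\lambda^a(0)].
\end{equation}
Differentiating $\sum_a\pi_a=1$ once and twice at $\psi^*$, and multiplying by
$\Lambda$, we get
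\begin{equation}\label{eq:bart}
\sum_a\sigma_a\lambda^a=0,\qquad
\sum_a\sigma_a^{\otimes2}\lambda^a=\sum_aJ_a\lambda^a.
\end{equation}
By the first identity and Lemma~\ref{lem:mom},
\begin{equation}\label{eq:score}
\Delta_T=T^{-1/2}\sum_a\int_0^T\sigma_a(t)\,d\tilde N^a_t,
\qquad\sup_{T\ge1}\|\Delta_T\|_p<\infty\quad(p\ge1).
\end{equation}

We use the martingale central limit theorem (\citealp{R80};
\citealp[Theorem II.5.1]{ABGK93}). For counting processes without common jumps,
it states that a square integrable sum of the form \eqref{eq:score} converges
in law to $N(0,\Gamma)$ if, for all $c\in(0,1]$ and $\epsilon>0$,
\[
\frac1T\sum_a\int_0^{cT}\sigma_a^{\otimes2}\lambda^a\,dt\to c\,\Gamma,
\qquad
\frac1T\sum_a\int_0^T|\sigma_a|^21_{\{|\sigma_a|>\epsilon\sqrt T\}}
\lambda^a\,dt\to0
\]
in probability. The first limit follows from \eqref{eq:gamma}, \eqref{eq:bart}
and Lemma~\ref{lem:mom}. The second expression has expectation at most
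$\epsilon^{-1}T^{-1/2}\sum_aE[|\sigma_a(0)|^3\lambda^a(0)]$. Therefore
\begin{equation}\label{eq:clt}
\Delta_T\to^d\Gamma^{1/2}\zeta.
\end{equation}

\subsection{Condition $[C]$}

We check the one hypothesis of Lemma~\ref{lem:det}, with
\[
U=\Psi-\psi^*,\qquad w(v)=\varpi(\psi^*+v),\qquad
H(v)=\bbH_T(\psi^*+v),\qquad F=T^{-1}\partial H.
\]
Note that $F(0)=T^{-1/2}\Delta_T$. Let $D=\sup_{v\in U}|v|$ and
\[
\Gamma_T=\frac1T\sum_a\int_0^TJ_a\,dN^a,\qquad
\kappa_T=\frac1T\sum_a\int_0^Tb\,dN^a,\qquad
\kappa=\sum_aE[b(0)\lambda^a(0)].
\]
All random errors are collected in the variable
\[
\delta_T=T^{-1/2}(1+|\Delta_T|)+|\Gamma_T-\Gamma|+D\,|\kappa_T-\kappa|.
\]
For $v\in\overline U$, Taylor's formula and \eqref{eq:der} give
\[
|F(v)-F(0)+\Gamma v|\le|\Gamma_T-\Gamma|\,|v|+\kappa_T|v|^2
\le\delta_T|v|+\kappa|v|^2.
\]
So Condition $[C]$ holds on every path, with $\delta=\delta_T$. By
\eqref{eq:lln}, \eqref{eq:gamma} and \eqref{eq:score},
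\begin{equation}\label{eq:delta}
\|\delta_T\|_p\le CT^{-1/2}\qquad(p\ge1).
\end{equation}

\subsection{Conclusion}

Since $U$, $\Gamma$, $\kappa$ and $w$ depend neither on the path nor on $T$,
the same is true of the constant $C_\eta$ in Lemma~\ref{lem:det}. That lemma
and \eqref{eq:delta} give, for every $\eta>0$,
\begin{equation}\label{eq:end}
\big\|\hat u^\sfA_T-\Gamma^{-1}\Delta_T\big\|_p
\le T^{1/2}\big(\eta\|\delta_T\|_p+C_\eta\|\delta_T\|_{2p}^2\big)
\le C\big(\eta+C_\eta T^{-1/2}\big).
\end{equation}
Letting $T\to\infty$ and then $\eta\to0$ proves \eqref{eq:lin}. With
\eqref{eq:clt}, this gives $\hat u^\sfA_T\to^d\Gamma^{-1/2}\zeta$. By
\eqref{eq:score} and \eqref{eq:end}, the family $(\hat u^\sfA_T)_{T\ge1}$ is
bounded in every $L^p$. Hence $(f(\hat u^\sfA_T))_{T\ge1}$ is uniformly
integrable, and \eqref{eq:main} follows. \qed

\section{A deterministic inequality for concave functions}\label{app:det}

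Fix a bounded open convex set $U\subset\bbR^\sfd$ containing $0$, a symmetric
positive definite matrix $\Gamma$, a number $\kappa\ge0$, and a continuous
function $w$ on $U$ with $0<\inf w\le\sup w<\infty$.

Let $H:\bbR^\sfd\to\bbR$ be concave and of class $C^1$, let $T>0$, and put
$F=T^{-1}\partial H$. Let $\hat v^M$ be any maximizer of $H$ over
$\overline U$, and let $\hat v^B=\int_Uv\,we^H\,dv\big/\int_Uwe^H\,dv$.
Consider the following condition on a number $\delta$.

\begin{description}
\item[{[C]}] $\delta\ge T^{-1/2}+|F(0)|$, and
$|F(v)-F(0)+\Gamma v|\le\delta|v|+\kappa|v|^2$ for all $v\in\overline U$.
\end{description}

\begin{lemma}\label{lem:det}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and
$(U,\Gamma,\kappa,w)$, such that $[C]$ implies
\[
\big|\hat v^\sfA-\Gamma^{-1}F(0)\big|\le\eta\,\delta+C_\eta\,\delta^2
\qquad(\sfA\in\{M,B\}).
\]
\end{lemma}

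\begin{proof}
If $\sfA=B$, let $\av\cdot$ be the mean under the probability on $U$ with
density proportional to $e^H$. If $\sfA=M$, let $\av\cdot$ be evaluation at
$\hat v^M$, and replace $w$, which plays no role, by the constant $1$. In both
cases $\hat v^\sfA=\av{wv}/\av w$. Fix a $C^1$ function $\phi$ on $\bbR^\sfd$
with compact support in $U$ and $\phi(0)=w(0)$. Below, constants $C$ depend
only on $(U,\Gamma,\kappa,w)$ and this choice.

\medskip\noindent\emph{Step 1: first order conditions.} In both cases,
\begin{equation}\label{eq:first}
\av{v\cdot F}\ge-\sfd/T,\qquad|\av{\phi F}|\le C/T.
\end{equation}
For $\sfA=M$, the function $c\mapsto H(c\hat v^M)$ on $[0,1]$ is maximal at
$c=1$, so $\av{v\cdot F}\ge0$. Also $\av{\phi F}=0$, because $F(\hat v^M)=0$ if
$\hat v^M\in U$ and $\phi(\hat v^M)=0$ otherwise.

For $\sfA=B$, the sets $cU$ increase with $c>0$, so
$c^\sfd\int_Ue^{H(cv)}dv=\int_{cU}e^Hdv$ is nondecreasing in $c$.
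Differentiating at $c=1$ gives $\sfd+T\av{v\cdot F}\ge0$. Also
$\int_U\partial(\phi e^H)\,dv=0$, that is,
$T\av{\phi F}=-\av{\partial\phi}$.

\medskip\noindent\emph{Step 2: the second moment.} Let $\gamma$ be the smallest
eigenvalue of $\Gamma$ and let $D=\sup_{v\in U}|v|$. Fix $\epsilon\in(0,1]$
with $\epsilon\kappa D\le\gamma/2$. For $v\in\overline U$, concavity and then
$[C]$ at the point $\epsilon v$ give
\begin{align*}
v\cdot F(v)\le v\cdot F(\epsilon v)
&\le\delta|v|-\epsilon\gamma|v|^2+\epsilon\delta|v|^2+\epsilon^2\kappa|v|^3\\
&\le(1+D)\,\delta|v|-\tfrac12\epsilon\gamma|v|^2
\ \le\ C\delta^2-\tfrac14\epsilon\gamma|v|^2.
\end{align*}
Apply $\av\cdot$, and use the first part of \eqref{eq:first} and
$1/T\le\delta^2$. We obtain
\begin{equation}\label{eq:second}
\av{|v|^2}\le C\delta^2,\qquad\text{hence}\qquad\av{|v|}\le C\delta.
\end{equation}

\medskip\noindent\emph{Step 3: the mean.} The map $L(v)=F(0)-\Gamma v$ is
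affine, so
\[
\av w\,L(\hat v^\sfA)=\av{wL}
=\av{\phi F}+\av{\phi\,(L-F)}+\av{(w-\phi)L}.
\]
The first term on the right has norm at most $C\delta^2$ by \eqref{eq:first}.
So has the second, by $[C]$ and \eqref{eq:second}. The function $w-\phi$ is
bounded, continuous and zero at the origin, so
\begin{equation}\label{eq:prior}
|w(v)-\phi(v)|\le\eta+C_\eta|v|.
\end{equation}
Since $|L(v)|\le\delta+C|v|$, \eqref{eq:second} bounds the third term by
$C\eta\delta+CC_\eta\delta^2$. Finally, $\av w\ge\inf w$ and
$\hat v^\sfA-\Gamma^{-1}F(0)=-\Gamma^{-1}L(\hat v^\sfA)$. This proves the
inequality with $C\eta$ in place of $\eta$, which suffices because $\eta$ is
arbitrary.
\end{proof}

\begin{remark}
If $w$ is Lipschitz, then \eqref{eq:prior} holds with $\eta=0$, and so do
Lemma~\ref{lem:det} and \eqref{eq:end}. The norm in \eqref{eq:lin} is therefore
$O(T^{-1/2})$ for the QMLE, and also for the QBE when the prior is Lipschitz.
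\end{remark}

\end{document}
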